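# How Much Independence Does Generalized Deconvolution Need?

Claude

*Autonomous unpublished manuscript*

### Abstract

Bonhomme and Robin recover the distributions of as many as $L(L+1)/2$ mutually independent factors from $L$ linear measurements with known loadings. We determine what survives when only every $m\ge2$ factors are independent, keeping zero means, finite variances and nonvanishing characteristic functions. Whatever the loadings, at most $(m-1)L$ factor distributions are identified. The largest fully identified model has exactly $(m-1)(L-m+2)$ factors when $L\ge 2m^2$. For $L\ge2$, the count $L(L+1)/2$ is attainable if and only if $m\ge L+1$. Under the Bonhomme–Robin rank condition, a given factor requires independence of order $d$, $d+1$ or $d+2$, where $d$ is the least number of factors in a linear combination of the measurements that contains it. All three cases occur. Below order $d$, identification fails at every independent model with continuous densities: the distribution of the factor can be moved to total variation distance arbitrarily close to one, with no change in the data or in the other marginals. The permanent-transitory earnings model with five or more periods requires exactly four-wise independence.

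**JEL codes:** C13, C14.

**Keywords:** Factor models, nonparametric identification, deconvolution, limited independence, earnings dynamics.

## 1 Introduction

We study the model $Y=AX$, in which $L$ observed measurements $Y$ depend on $K$ latent factors $X$ through a known matrix $A$. The factors are *$m$-wise independent*: any $m$ of them are mutually independent, but larger groups need not be. Our contribution is to find how large $m$ must be for the factor distributions to be identified, and how many factors can be identified for a given $m$.

The question matters because factors are never observed, so their independence has to be argued for. In an earnings model it is one thing to maintain that any two shocks are unrelated. It is another to exclude every interaction among all the shocks of a working life.

Kotlarski (1967) identified three mutually independent factors from two measurements. Székely and Rao (2000) extended this to $L(L+1)/2$ factors. Bonhomme and Robin (2010, BR hereafter) turned the extension into an estimator, which integrates second derivatives of the log characteristic function along a chosen direction. Their conclusion singles out the independence assumption for further study.

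Later work relaxes the *type* of independence. Schennach (2004) uses a conditional mean restriction, Schennach (2019) uses subindependence, and Ben-Moshe (2018) allows dependence within blocks of factors. For square invertible $A$, where the unknown is $A$ itself, restrictions on pairs are enough. Comon (1994) shows this for pairwise independence, and Ribot, Seigal and Zwiernik (2025) show it generically for pairwise mean independence. We know of no earlier result on the *order* of independence needed when $K>L$.

We obtain three main results, all under the moment and characteristic function assumptions that BR use for identification.

First, for fixed $m$ the quadratic count becomes linear. At most $(m-1)L$ factor distributions are identified. The largest model in which all of them are identified has exactly

$$
(m-1)(L-m+2)
$$

factors once $L\ge2m^2$. In particular, pairwise independence identifies only those factors that are themselves linear combinations of the measurements. For $L\geq2$, reaching $L(L+1)/2$ factors takes $(L+1)$-wise independence, and this order suffices for suitable loadings.

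Second, for every matrix satisfying BR's rank condition we locate the order needed by each factor to within two. Let $d_k$ be the least number of factors in a combination of measurements that contains factor $k$. Order $d_k+2$ suffices, and BR's formula then holds along a suitably chosen direction. Below order $d_k$, identification fails at every independent model with continuous densities, the normal model included. The data then do not bound the density at any point where it is positive, even if all other marginals are known. For factors with exponential moments we give a necessary and sufficient condition that decides the two remaining orders.

Third, we find the exact order in the three models of BR. It is three in the measurement error model, four in the spatial model that they simulate, and four in their earnings model with at least five periods.

The proofs use three ideas from elsewhere. The first is a description of ideals generated by products of linear forms, due to Burity, Tohăneanu and Xie (2020). The second is to multiply a characteristic function by the exponential of a polynomial, as in the Q-independence of Kagan and Székely (2016) and Il'inskii (2018). The third is a double count from coding theory, due to Prakash, Lalitha and Kumar (2014).

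Section 2 sets out the model. Section 3 treats a given loading matrix, and Section 4 optimizes over loading matrices. Section 5 applies the results to earnings dynamics, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Model and assumptions

### 2.1 Model

Let $A$ be a known $L\times K$ matrix with nonzero columns $A_1,\dots,A_K$, and let $Y=AX$.

**Assumption A1** *Each $X_k$ has mean zero and a finite, positive variance.*

**Assumption A2** *The characteristic function (c.f.) $\varphi_k$ of each $X_k$ does not vanish on $\mathbb R$.*

For $m\ge2$, let $\mathcal P_m$ be the set of distributions of $X$ that satisfy A1 and A2 and under which every group of at most $m$ factors is mutually independent. For $m\ge K$ this is mutual independence.

Factor $k$ is **$m$-identified** if any two elements of $\mathcal P_m$ that give the same distribution of $Y$ give the same distribution of $X_k$. We write $m_k$ for the least $m\geq2$ with this property. The property then holds for every larger $m$.

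**Remark 1.** An element of $\mathcal P_m$ has the same $m$-dimensional marginals as the product of its one-dimensional marginals. It therefore satisfies every restriction that follows from mutual independence and involves at most $m$ factors. Our negative results apply to any collection of such restrictions, including mean independence, conditional independence and subindependence conditions.

**Remark 2.** As in BR, the marginals are otherwise unrestricted. We impose neither symmetry nor equality of distributions, both of which are used by Horowitz and Markatou (1996).

### 2.2 The rank condition

Let $Q=[\operatorname{vech}(A_1A_1^{\mathrm T}),\dots,\operatorname{vech}(A_KA_K^{\mathrm T})]$, where vech lists the entries of a symmetric matrix on and below the diagonal. We use BR's rank condition only where it is stated.

**Assumption A3** *The matrices $A_kA_k^{\mathrm T}$ are linearly independent, that is, $Q$ has rank $K$.*

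Assumption A3 implies $K\le L(L+1)/2$. It is necessary for all factors to be $m$-identified, since otherwise two models with independent normal factors are observationally equivalent.

### 2.3 Examples

**Example 1: Repeated measurements.** For $L\ge2$,

$$
Y_\ell=X+U_\ell,\qquad \ell=1,\dots,L. \tag{1}
$$

**Example 2: The spatial model.** This is the design in BR's simulations, and it satisfies A3:

$$
Y_\ell=X_\ell+(X_1+X_2+X_3)+U_\ell,\qquad \ell=1,2,3. \tag{2}
$$

**Example 3: Collinear loadings.** Here $L=4$ and $K=8$:

$$
A=\begin{pmatrix}
1&1&1&0&0&0&0&0\\
-1&0&1&0&1&2&3&4\\
0&0&0&1&1&1&1&1\\
0&0&0&0&1&4&9&16
\end{pmatrix}. \tag{3}
$$

## 3 Identification of factor distributions

### 3.1 Notation

A combination of measurements is a combination of factors: $t^{\mathrm T}Y=\xi^{\mathrm T}X$, with $\xi=A^{\mathrm T}t$. Let $\mathcal C=\{A^{\mathrm T}t:t\in\mathbb R^L\}$. The *weight* of $\xi\in\mathcal C$ is the size of its support, and $w(t)$ denotes the weight of $A^{\mathrm T}t$. Define

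$$
d_k=\min\{w(t):t^{\mathrm T}A_k\ne0\}.
$$

In coding theory, $d_k-1$ is called the locality of coordinate $k$ (Gopalan *et al.*, 2012).

Let $\kappa_k$ be the continuous logarithm of $\varphi_k$ with $\kappa_k(0)=0$. Derivatives of $\kappa_Y=\ln\varphi_Y$ are taken at points where $\varphi_Y\neq0$. A polynomial *vanishes to order $a$* at a point if all its derivatives of order less than $a$ vanish there. This condition is void for $a\le0$. Unit vectors are written $e_j$.

### 3.2 Sufficient conditions

The known identifying formulas use less independence along sparse directions.

**Theorem 1** *Let the distribution of $X$ be in $\mathcal P_m$. Let $\xi=A^{\mathrm T}\theta$ have support $S$, and suppose $\xi_k=1$.*

*(i) If $m\ge|S|$, the distribution of $X_k$ is determined by that of $Y$ and the marginals of the other factors in $S$.*

*(ii) If $m\ge|S|+1$ and the columns $A_j$, $j\in S$, are linearly independent, then factor $k$ is $m$-identified.*

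*(iii) If $m\ge|S|+2$ and A3 holds, then factor $k$ is $m$-identified by BR's formula*

$$
\kappa_k(\tau)=\int_0^\tau\!\!\int_0^u Q_k^-\operatorname{vech}\big(\nabla\nabla^{\mathrm T}\kappa_Y(v\theta)\big)\,dv\,du, \tag{4}
$$

*where $Q_k^-$ is row $k$ of a left inverse of $Q$.*

*Proof.* At $t=v\theta$, the function $\varphi_Y$ and its first and second derivatives are linear combinations of, respectively,

$$
\mathbb E\,e^{iv\xi^{\mathrm T}X},\qquad \mathbb E\,X_je^{iv\xi^{\mathrm T}X},\qquad \mathbb E\,X_jX_{j'}e^{iv\xi^{\mathrm T}X}.
$$

These expectations involve at most $|S|$, $|S|+1$ and $|S|+2$ factors. When that number is at most $m$, they take the same values as under mutual independence. Under the respective conditions on $m$ we obtain

$$
\varphi_Y(v\theta)=\prod_{j\in S}\varphi_j(v\xi_j)\neq0,\qquad
\nabla\kappa_Y(v\theta)=\sum_{j\in S}\kappa_j'(v\xi_j)A_j,\qquad
\nabla\nabla^{\mathrm T}\kappa_Y(v\theta)=\sum_{j=1}^K\kappa_j''(v\xi_j)A_jA_j^{\mathrm T}.
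$$

Solve for the $k$th term and use $\kappa_k(0)=\kappa_k'(0)=0$. ∎

### 3.3 Failure below order $d_k$

Our lower bounds rest on the following fact. It is a form of Theorem 2.2 in Burity, Tohăneanu and Xie (2020), and Appendix A gives a short proof.

**Lemma 1** *Let $\ell_1,\dots,\ell_n$ be linear forms on $\mathbb R^L$, and let $N(t)$ be the number of them that are nonzero at $t$. Let $I_a$ be the polynomial ideal generated by the products $\prod_{j\in S}\ell_j$ with $|S|=a$. A polynomial belongs to $I_a$ if and only if it vanishes to order $a-N(t)$ at every $t$.*

**Theorem 2** *Let $2\le m<d_k$. Let $X$ have mutually independent components that satisfy A1 and A2 and have continuous densities $f_1,\dots,f_K$. Fix $x_0$ with $f_k(x_0)>0$, and any $y_0>0$ and $\epsilon\in(0,1)$. Then there is $\widetilde X$, with distribution in $\mathcal P_m$, such that:*

*(i) $A\widetilde X$ has the distribution of $AX$, and $\widetilde X_j$ has the distribution of $X_j$ for all $j\ne k$;*

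*(ii) $\widetilde X_k$ has a continuous density $g$ with $g(x_0)=y_0$ and $\frac12\int|g-f_k|>1-\epsilon$;*

*(iii) the joint density of $\widetilde X$ lies between two positive multiples of that of $X$.*

The construction adds a rapid oscillation to $f_k$. Under mutual independence this would change the distribution of $Y$ only slightly, which is the usual ill-posedness of deconvolution. When $m<d_k$, Lemma 1 lets us cancel that slight change exactly, using interactions among more than $m$ factors.

The data in Theorem 2 have exactly the distribution generated by an independent model, so no specification test can detect the problem. By (iii), bounded supports or thin tails do not remove it. The large discrepancy concerns densities: we do not claim that the two distribution functions are far apart.

**Corollary 1** *Under A3, $d_k\le m_k\le d_k+2$.*

If $K\geq L$ and every $L$ columns of $A$ are linearly independent, then $d_k=K-L+1$. Generic loadings with $K=L(L+1)/2$ therefore need independence of order at least $L(L-1)/2+1$.

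### 3.4 The borderline orders

At orders $d_k$ and $d_k+1$, several marginals may be able to move together. Let $r>m$ be an integer. Call $c\in\mathbb R^K$ **hidden at order $r$** if

$$
F_c(t)=\sum_{j=1}^Kc_j\,(t^{\mathrm T}A_j)^r
$$

vanishes to order $m+1-w(t)$ at every $t$. For each $r$ this is a linear condition on $c$. The next lemma turns hidden vectors into probability distributions.

**Lemma 2** *Let $P$ be a real polynomial in $K$ variables with no term of degree less than three, and let $M\ge4$ be an even integer larger than its degree. For all large $\sigma$,*

$$
\exp\big(P(i\xi)\big)\prod_{j=1}^K\frac{e^{-\xi_j^M}}{1+\sigma^2\xi_j^2} \tag{5}
$$

*is the c.f. of a random vector with a smooth positive density and a moment generating function (m.g.f.) that is finite near zero. This vector satisfies A1 and A2.*

**Theorem 3** *(i) Suppose that some $c$ with $c_k\ne0$ is hidden at order $r$. Then two elements of $\mathcal P_m$ give the same distribution of $Y$ and different $r$th cumulants of $X_k$. Both have smooth positive densities and finite m.g.f.'s near zero, and one has mutually independent factors.*

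*(ii) Suppose that A3 holds and that every hidden vector, of every order $r>m$, has $c_k=0$. Then the distribution of $X_k$ is identified among the elements of $\mathcal P_m$ whose m.g.f. is finite near zero.*

For fixed $m$, call a nonzero $\xi\in\mathcal C$ *short* if its weight is at most $m$, and let $E=\{k:d_k=m\}$.

**Corollary 2** *(a) If $c$ is supported in $E$, $r>m$, and $\sum_jc_j\xi_j^r=0$ for every short $\xi$, then $c$ is hidden at order $r$.*

*(b) If all factors in a set $S\subseteq E$ are $m$-identified, then the restrictions to $S$ of the short vectors include $|S|$ nonzero, pairwise nonproportional vectors.*

*(c) Factor $k$ is $2$-identified if and only if $d_k=1$.*

*Proof.* (a) If $w(t)<m$, then $t^{\mathrm T}A_j=0$ for all $j\in E$, so $F_c$ vanishes to order $r$ at $t$. If $w(t)=m$, only $F_c(t)=0$ is required.

(b) Otherwise the system in (a) has fewer than $|S|$ independent equations in the unknowns $c_j$, $j\in S$. A nonzero solution contradicts Theorem 3(i).

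(c) If $d_k=1$, then $X_k$ is a linear combination of the measurements. If $d_k>2$, apply Theorem 2 to normal factors.

Let $d_k=2$. Then $e_k\notin\mathcal C$, so some $z\in\ker A$ has $z_k\ne0$. Note that $z_j=0$ whenever $d_j=1$. For short $\xi$ we therefore have $0=\xi^{\mathrm T}z=\sum_{j\in E}\xi_jz_j$. This sum has at most two nonzero terms, so their cubes also sum to zero. Apply (a) and Theorem 3(i) with $r=3$ and $c_j=z_j^3$ on $E$. ∎

**Remark 3.** The direction in (4) matters for validity as well as precision. Suppose A3 holds, $\theta^{\mathrm T}A_k=1$ and $w(\theta)>m$. Choose a set $S'$ of $m+1$ indices in the support of $A^{\mathrm T}\theta$. Apply Lemma 2, with common $M$ and $\sigma$, to $P=0$ and to $P(z)=(z_k^2+1)^2\prod_{j\in S'}z_j$. The two distributions lie in $\mathcal P_m$ and have the same marginals. Their Hessians $\nabla\nabla^{\mathrm T}\kappa_Y(\theta)$ differ by a nonzero multiple of $A_kA_k^{\mathrm T}$. Since (4) holds for the first distribution, it fails for the second.

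### 3.5 Example 1: Repeated measurements

In model (1), every factor has $d_k=2$. Each measurement contains two factors, whose columns are linearly independent. Theorem 1(ii) and Corollary 2(c) give $m_k=3=d_k+1$.

However many measurements are taken, pairwise independence does not identify even the third moment of $X$. A restriction on three variables, such as the condition $\mathbb E(U_1\mid X,U_2)=0$ in Schennach (2004), cannot be replaced by independence of pairs.

### 3.6 Example 2: The spatial model

In model (2), any three columns of $A$ are linearly independent, so $d_k=4$. We show that $m_k=4=d_k$.

Take two observationally equivalent elements of $\mathcal P_4$. Let $x_j$ and $v_j$ be the differences between their log c.f.'s for $X_j$ and $U_j$. The variances agree by A3, so these differences are $o(u^2)$ at zero. The combinations $Y_1$, $Y_1-Y_2$ and $2Y_1-Y_2$ have weight four. Hence

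$$
x_1(2u)+x_2(u)+x_3(u)+v_1(u)=0, \tag{6}
$$

$$
x_1(u)+x_2(-u)+v_1(u)+v_2(-u)=0, \tag{7}
$$

$$
x_1(3u)+x_3(u)+v_1(2u)+v_2(-u)=0, \tag{8}
$$

and the same equations hold with the indices permuted.

By (7), the three functions $x_j+v_j$ are equal and odd. By (6), each difference $y=x_j-x_{j'}$ then satisfies $y(2u)=2y(u)$. Thus $y(u)=2^ny(2^{-n}u)\to0$. So all $x_j$ equal one function $x$, and $v_j(u)=-x(2u)-2x(u)$.

As $x(u)+x(2u)$ is odd, the even part $z$ of $x$ satisfies $z(2u)=-z(u)$, and hence vanishes. Equation (8) becomes

$$
x(4u)=x(3u)-x(2u)+3x(u).
$$

Let $\omega(u)=\sup_{0<s\le u}|x(s)|/s^2$. Then $16\,\omega(4u)\le(9+4+3)\,\omega(3u)$, so $\omega(u)\le\omega((3/4)^nu)\to0$. All the differences vanish.

### 3.7 Example 3: Collinear loadings

In model (3), the loadings of $t^{\mathrm T}Y$ are $t_1-t_2$, $t_1$, $t_1+t_2$, and $t_3+t_2s+t_4s^2$ for $s=0,\dots,4$.

Suppose a linear combination of their squares vanishes, and let $b_s$ be the last five coefficients. The monomials $t_3^2,\ t_2t_3,\ t_3t_4,\ t_2t_4,\ t_4^2$ give $\sum_sb_ss^j=0$ for $j=0,\dots,4$, so $b=0$. The first three squares are linearly independent. Hence A3 holds.

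If $(t_1,t_2)\ne0$, at least two of the first three loadings are nonzero. If $(t_2,t_3,t_4)\ne0$, at least three of the last five are. Thus $w(t)\le4$ requires that $t_1=t_2=0$ or that $t$ be a multiple of $e_1$. In particular $d_1=d_2=d_3=3$.

The polynomial $(t_1-t_2)^5-2t_1^5+(t_1+t_2)^5$ vanishes to order five where $t_1=t_2=0$, and to order two on the multiples of $e_1$. So $(1,-2,1,0,\dots,0)$ is hidden when $m=4$. It follows that $m_k=5=d_k+2$ for $k=1,2,3$. The two extra orders used by the two derivatives in (4) cannot be saved by any other method.

## 4 The number of identified factors

Let $K^*(L,m)$ be the largest $K$ for which some $L\times K$ matrix has all its factors $m$-identified.

**Theorem 4** *Let $m\ge2$.*

*(i) For any matrix with $L$ rows, at most $(m-1)L$ factors are $m$-identified.*

*(ii) For $L\ge2$, $K^*(L,m)=L(L+1)/2$ if and only if $m\ge L+1$.*

*(iii) For $L\ge m-1$,*

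$$
K^*(L,m)\ge(m-1)(L-m+2),
$$

*with equality whenever $L\ge2m^2$.*

Both optimal designs are simple. For (ii), give each measurement its own error and each pair of measurements a common factor. For (iii), arrange the factors in a table with $L-m+2$ rows and $m-1$ columns, and observe the row sums and all but one of the column sums.

The second design is the incidence structure of a complete bipartite graph. The same graph is extremal in Mader's (1971) theorem on minimally edge-connected graphs. Our upper bound has to cover all real matrices, and also factors with $d_k=m$, which can be identified jointly as in Example 2.

**Special cases.** We have $K^*(L,2)=L$ for every $L$. Also $K^*(L,3)=2L-2$ for $L\ge18$, and $K^*(L,4)=3L-6$ for $L\ge32$. With 32 measurements, mutual independence can identify 528 factors, and four-wise independence can identify a model with at most 90.

## 5 Application to earnings dynamics

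Consider BR's model with $T\ge3$ periods, in first differences. With $L=T-1$ and the periods relabelled,

$$
Y_\ell=\varepsilon_\ell+\eta_\ell-\eta_{\ell-1},\qquad \ell=1,\dots,L,\qquad \eta_0=\eta_L=0. \tag{9}
$$

The factors are $L$ permanent shocks $\varepsilon_\ell$ and $L-1$ transitory shocks $\eta_\ell$. Their distributions may vary across periods. Call a shock *interior* if it enters neither $Y_1$ nor $Y_L$.

**Proposition 1** *The least $m$ for which all shocks in (9) are $m$-identified is three if $T\in\{3,4\}$, and four if $T\ge5$. If $T\ge5$, there are two observationally equivalent three-wise independent models with the following property. In the first, every interior permanent shock has higher kurtosis than every interior transitory shock. In the second, the ranking is reversed.*

*Proof.* Each $Y_\ell$ contains at most three shocks, whose columns are linearly independent. So $m=4$ suffices by Theorem 1(ii). Since $K>L$, Theorem 4(i) rules out $m=2$.

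When $m=3$, Theorem 1(ii) identifies the shocks in $Y_1$ and $Y_L$. For $L=2$ there are no others. For $L=3$ only $\varepsilon_2$ remains, and Theorem 1(i) applied to $Y_2$ identifies it.

Now let $L\ge4$, $m=3$ and $2\le\ell\le L-2$. The combination $t^{\mathrm T}Y$ has loading $t_j$ on $\varepsilon_j$ and $t_j-t_{j+1}$ on $\eta_j$. If $t_j\ne0$ and $1<j<L$, it contains $\varepsilon_j$, at least one of $\varepsilon_{j-1},\eta_{j-1}$, and at least one of $\varepsilon_{j+1},\eta_j$. Hence all interior shocks belong to $E$.

If $t_\ell t_{\ell+1}\ne0$, the combination contains $\varepsilon_\ell$, $\varepsilon_{\ell+1}$, at least one of $\varepsilon_{\ell-1},\eta_{\ell-1}$, and at least one of $\varepsilon_{\ell+2},\eta_{\ell+1}$. Every short vector therefore has $t_\ell t_{\ell+1}=0$, and so

$$
t_\ell^4+t_{\ell+1}^4-(t_\ell-t_{\ell+1})^4=0.
$$

Sum over $\ell$. By Corollary 2(a), this gives a vector $c$, hidden at order four, that is positive on the interior permanent shocks and negative on the interior transitory shocks.

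Apply the construction of Appendix C to $c$ and to $-c$, with common $M$ and $\sigma$. Both models have the same distribution of $Y$. All variances equal $2\sigma^2$. The fourth cumulants equal a common constant plus $c_j$ in the first model, and the same constant minus $c_j$ in the second. ∎

BR find that transitory shocks appear more leptokurtic than permanent shocks. Proposition 1 is not a statement about their sample. It shows that three-wise independence cannot support such a comparison in general, whereas four-wise independence supports it in a panel of any length.

To rely only on four-wise independence, one should integrate along coordinate axes. With $Y_0=Y_{L+1}=0$, the proof of Theorem 1(ii) gives the Kotlarski-type formulas

$$
\kappa_{\varepsilon_\ell}'(u)=i\,\frac{\mathbb E\big[(Y_{\ell-1}+Y_\ell+Y_{\ell+1})e^{iuY_\ell}\big]}{\mathbb E\,e^{iuY_\ell}},\qquad
\kappa_{\eta_\ell}'(u)=-i\,\frac{\mathbb E\big[Y_{\ell+1}e^{iuY_\ell}\big]}{\mathbb E\,e^{iuY_\ell}}.
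$$

BR's preferred direction, $A_k$, has weight five for an interior transitory shock. By Remark 3, formula (4) along that direction can fail under four-wise independence, although the model is identified.

## 6 Conclusion

Recovering quadratically many factor distributions requires independence of an order that grows with the number of measurements. At a fixed order $m$, and once $L\ge2m^2$, each additional measurement adds exactly $m-1$ factors to the largest identified model. For given loadings that satisfy the rank condition, the order needed by a factor is fixed, to within two, by the sparsest combination of measurements containing it.

Two questions remain open. We do not have the exact value of $K^*(L,m)$ throughout the range $m\le L<2m^2$. Also, the converse in Theorem 3 assumes exponential moments, and we do not know whether heavy tails can raise the required order within the range allowed by Corollary 1.

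# APPENDIX

## A Proof of Lemma 1

At least $a-N(t)$ of the forms in any generator vanish at $t$. This proves necessity.

For sufficiency, we use induction on $n$, in all dimensions at once. The case $a=0$ is trivial. If $n=0$ and $a\ge1$, the polynomial vanishes everywhere. Zero forms can be discarded, so assume $\ell_n\ne0$, and let $H=\ker\ell_n$.

Let $F$ satisfy the vanishing conditions. Its restriction to $H$ satisfies them for the restrictions of $\ell_1,\dots,\ell_{n-1}$, with the same $a$. By induction, some $G\in I_a$ agrees with $F$ on $H$. Hence $F-G=\ell_nF'$ for a polynomial $F'$, and $F-G$ vanishes to order $a-N(t)$ at each $t$.

Let $N'(t)$ count the nonzero values among $\ell_1(t),\dots,\ell_{n-1}(t)$. Off $H$, we have $N'=N-1$, and division by $\ell_n$ preserves the order of vanishing. On $H$, we have $N'=N$, and division lowers the order by one. In both cases $F'$ vanishes to order $a-1-N'(t)$.

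By induction, $F'$ is in the ideal generated by the products of $a-1$ of the first $n-1$ forms. Thus $F\in I_a$. ∎

## B Proof of Theorem 2

Write $f=\prod_jf_j(x_j)$, $J=\{1,\dots,K\}\setminus\{k\}$ and $f_J=\prod_{j\in J}f_j(x_j)$. Fourier transforms use the kernel $e^{i\xi^{\mathrm T}x}$.

**(i) The new marginal.** By continuity of $f_k$, there is a smooth function $\nu$, with compact support in $\{f_k>0\}$, such that

$$
0\le\nu\le f_k,\qquad \int\nu>1-\epsilon/2,\qquad \nu(x_0)>\max\{0,f_k(x_0)-y_0\},
$$

and $\nu$ is constant near $x_0$. Choose a smooth function $p$ of period one and mean zero such that

$$
\min p>-1,\qquad p(0)=\frac{y_0-f_k(x_0)}{\nu(x_0)},\qquad \frac12\int_0^1|p|>1-\epsilon/2.
$$

This is possible because the prescribed value $p(0)$ exceeds $-1$: take $1+p$ to be a positive density on the circle with most of its mass on a short arc.

Let $\Pi$ be a periodic function with $\Pi^{(m+1)}=p$. Let $\chi$ be a smooth real function with compact support in $\{f_k>0\}\setminus\{x_0\}$ whose Fourier transform has no real zero. To obtain one, multiply a nonzero bump function by $e^{\tau x}$. The transform of the bump is entire and has countably many zeros, so all but countably many real $\tau$ will do.

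For $h\in(0,1)$ and $|\alpha_1|,|\alpha_2|\le h$, define

$$
G(x)=h^{m+1}\nu(x)\,\Pi\Big(\frac{x-x_0}{h}\Big)+\alpha_1\chi(x)+\alpha_2\chi'(x),\qquad b=G^{(m+1)},\qquad g=f_k+b.
$$

The support of $G$ lies in a fixed compact subset of $\{f_k>0\}$. Uniformly in $x$ and $\alpha$,

$$
G^{(s)}=O(h)\quad(0\le s\le m),\qquad b(x)=\nu(x)\,p\Big(\frac{x-x_0}{h}\Big)+O(h). \tag{B1}
$$

Put $c_0=(1+\min p)/2$ and $B=1+\max|p|$. For small $h$,

$$
g\ge c_0f_k,\qquad |b|\le Bf_k. \tag{B2}
$$

Integration by parts shows that $b$ is orthogonal to all polynomials of degree at most $m$. Thus $g$ is a density with the mean and variance of $f_k$. Also $g(x_0)=y_0$, and as $h\to0$,

$$
\frac12\int|b|\longrightarrow\frac12\int\nu\int_0^1|p|>1-\epsilon.
$$

We choose $\alpha$ to secure A2. Let $g_0$ be the function $g$ for $\alpha=0$. Then

$$
\widehat g(u)=\widehat g_0(u)+(-iu)^{m+1}\widehat\chi(u)(\alpha_1-iu\alpha_2).
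$$

For each $u\ne0$, exactly one $\alpha\in\mathbb R^2$ makes this zero, and it is a $C^1$ function of $u$. These values form a null set in $\mathbb R^2$. For each $h$, take $\alpha\in[-h,h]^2$ outside that set.

**(ii) Splitting the other marginals.** Fix $\delta\in(0,1)$. For $j\in J$, choose a smooth probability density $\nu_j\le(1+\delta)f_j$ with compact support in $\{f_j>0\}$. Let $\lambda_j=f_j-\nu_j$. Then

$$
\int\lambda_j=0,\qquad -\delta f_j\le\lambda_j\le f_j.
$$

As in a Hoeffding decomposition, write $f_J=\sum_{S\subseteq J}u_S$, where

$$
u_S=\prod_{j\in S}\lambda_j(x_j)\prod_{j\in J\setminus S}\nu_j(x_j).
$$

**(iii) The correction terms.** Let $S\subseteq J$ have size $s\le m-1$, and put $a=m+1-s$. Apply Lemma 1 to the forms $t^{\mathrm T}A_j$, $j\notin S$, and to the polynomial $(t^{\mathrm T}A_k)^a$. Where $t^{\mathrm T}A_k=0$, this polynomial vanishes to order $a$. Elsewhere at least $d_k-s\ge a$ of the forms are nonzero, and nothing is required.

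Taking homogeneous parts, we obtain a linear combination $R_S$ of products of $a$ distinct variables $\xi_j$, $j\notin S$, such that

$$
R_S(\xi)=\xi_k^{\,a}\qquad\text{for all }\xi\in\mathcal C. \tag{B3}
$$

Define

$$
H_S=R_S(\partial)\big[G^{(s)}(x_k)\,u_S\big],\qquad
\widetilde f=f+\sum_{|S|\le m-1}\big(b(x_k)\,u_S-H_S\big).
$$

The derivatives act only on variables outside $S$, in which the function is smooth and compactly supported.

**(iv) The data are unchanged.** We have

$$
bu_S-H_S=\big(\partial_k^{\,a}-R_S(\partial)\big)\big[G^{(s)}u_S\big].
$$

By (B3), its Fourier transform vanishes on $\mathcal C$. Thus $\widetilde f$ and $f$ have the same transform at every $A^{\mathrm T}t$. In particular $\int\widetilde f=1$.

**(v) The $m$-dimensional marginals.** Rearranging the definition gives

$$
\widetilde f=g(x_k)f_J-\sum_{|S|\ge m}b\,u_S-\sum_{|S|\le m-1}H_S.
$$

Each term in the two sums is a linear combination of products of univariate functions, at least $m+1$ of which integrate to zero. In $bu_S$, these are $b$ and the $\lambda_j$, $j\in S$. In $H_S$, they are the $s$ functions $\lambda_j$ and the $m+1-s$ differentiated functions.

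All these terms disappear when all but $m$ variables are integrated out. Hence $\widetilde f$ has the same $m$-dimensional marginals as the product density $gf_J$.

**(vi) Positivity.** All terms vanish where $f=0$. Elsewhere let $z_j=\lambda_j/f_j\in[-\delta,1]$. Then $\sum_{|S|\le m-1}u_S=f_J\,\pi(z)$, where

$$
\pi(z)=\sum_{|S|\le m-1}\ \prod_{j\in S}z_j\prod_{j\in J\setminus S}(1-z_j).
$$

On $[0,1]^J$, $\pi$ is the probability of fewer than $m$ successes in independent trials. On $[-\delta,1]^J$, it is therefore within $C\delta$ of the interval $[0,1]$, where $C$ depends only on $K$. For $\pi\in[0,1]$, the function $f_k+\pi b$ is a convex combination of $f_k$ and $g$. By (B2), we obtain in all cases

$$
(c_0-BC\delta)f_k\le f_k+\pi(z)b\le(1+B+BC\delta)f_k.
$$

Since $R_S$ has degree at most one in each variable, $H_S$ involves only $G^{(s)}$ and $G^{(s+1)}$, and $s+1\le m$. The functions $|\lambda_j|$, $\nu_j$ and $|\nu_j'|$ are bounded by multiples of $f_j$. By (B1), $\sum_S|H_S|\le C'hf$, with $C'$ independent of $h$. Consequently

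$$
(c_0-BC\delta-C'h)\,f\le\widetilde f\le(1+B+BC\delta+C'h)\,f.
$$

Choose first $\delta$ and the $\nu_j$, and then $h$, so that the left-hand constant is positive and the conclusions of step (i) hold. A vector $\widetilde X$ with density $\widetilde f$ has all the stated properties. ∎

## C Proofs of Lemma 2 and Theorem 3

**Lemma 2.** Let $\Phi(\xi)=\exp\big(P(i\xi)-\sum_j\xi_j^M\big)$, and let $\psi$ be its inverse Fourier transform. The function $\psi$ is real and smooth, and it integrates to one.

The function $\Phi$ is entire. For $\tau$ in any bounded subset of $\mathbb R^K$,

$$
|\Phi(\xi+i\tau)|\le C\exp\Big(-\tfrac12\sum_j\xi_j^M\Big).
$$

Shifting the contours in the inversion formula shows that $\psi$ decays faster than any exponential.

Let $\rho(x)=(2\sigma)^{-K}e^{-\|x\|_1/\sigma}$. Expression (5) is the Fourier transform of $\rho*\psi$. By dominated convergence,

$$
\sup_x\left|\frac{\rho*\psi(x)}{\rho(x)}-1\right|\le\int|\psi(y)|\big(e^{\|y\|_1/\sigma}-1\big)\,dy\longrightarrow0\qquad(\sigma\to\infty).
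$$

For large $\sigma$, $\rho*\psi$ is thus a smooth density between $\rho/2$ and $3\rho/2$. Its m.g.f. is finite near zero. Formula (5) shows that the means are zero, that the variances are $2\sigma^2$, and that the marginal c.f.'s do not vanish. ∎

**Theorem 3(i).** By Lemma 1 with $a=m+1$, we can write $F_c(t)=R(A^{\mathrm T}t)$. Here $R$ is homogeneous of degree $r$, and each of its monomials involves at least $m+1$ distinct variables. The homogeneous polynomial

$$
P(\xi)=\sum_jc_j\xi_j^r-R(\xi)
$$

vanishes on $\mathcal C$.

Apply Lemma 2 to $P$ and to the zero polynomial, with common $M$ and $\sigma$. The two c.f.'s agree on $\mathcal C$, so the distributions of $Y$ agree. The zero polynomial gives mutually independent factors. The polynomial $R$ vanishes whenever at most $m$ coordinates are nonzero, so the c.f. built from $P$ factorizes there and belongs to an element of $\mathcal P_m$. The $r$th cumulants of $X_j$ in the two models differ by $c_j$. ∎

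**Theorem 3(ii).** Take two observationally equivalent distributions in the stated class. Fix $r\ge2$, and let $c_j$ be the difference between their $r$th cumulants of $X_j$.

A joint cumulant that involves at least two and at most $m$ distinct factors is zero. Equality of the $r$th cumulants of $t^{\mathrm T}Y$ therefore expresses $\sum_jc_j(t^{\mathrm T}A_j)^r$ as a linear combination of degree-$r$ monomials in the forms $t^{\mathrm T}A_j$, each involving at least $m+1$ distinct indices.

If $r>m$, Lemma 1 shows that $c$ is hidden, so $c_k=0$.

If $r\le m$, there are no such monomials and the sum vanishes identically. Take its Hessian at a point where all $t^{\mathrm T}A_j\ne0$. Then A3 gives $c=0$.

All cumulants of $X_k$ thus agree. They determine the distribution because the m.g.f. is finite near zero. ∎

## D Proof of Theorem 4

Let $q=m-1$, $D=\{k:d_k\le q\}$ and $E=\{k:d_k=m\}$. By Theorem 2, every $m$-identified factor lies in $D\cup E$.

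From the vectors of $\mathcal C$ with weight at most $q$, choose a basis $\mathcal B_1$ of their span. Extend it by a set $\mathcal B_2$ of vectors of weight $m$ to a basis of the span of all short vectors. Let $n_1=|\mathcal B_1|$ and $n_2=|\mathcal B_2|$.

The supports of the vectors in $\mathcal B_1$ have union $D$. Each $k\in E$ lies in the support of at least one vector of $\mathcal B_2$. Let $\deg k$ be the number of such vectors, and call $k$ *private* if $\deg k=1$.

If two private indices belong to the same vector of $\mathcal B_2$, the restrictions of all short vectors to that pair are proportional. Corollary 2(b) therefore gives:

$$
\text{each vector of }\mathcal B_2\text{ has at most one $m$-identified private index.} \tag{D1}
$$

### Part (i)

Clearly $|D|\le qn_1$. Let $I$ be the set of $m$-identified indices in $E$. If $m=2$, then $I$ is empty by Corollary 2(c).

If $m\ge3$, count incidences between $I$ and $\mathcal B_2$. This is the count behind Theorem 5.2 of Prakash, Lalitha and Kumar (2014). By (D1), $2|I|-n_2\le mn_2$, so

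$$
|I|\le\tfrac12(m+1)\,n_2\le qn_2.
$$

The number of identified factors is at most $q(n_1+n_2)\le qL$. ∎

### Part (ii)

Take the columns $e_j$ and $e_j+e_{j'}$, $j<j'$. Each measurement contains $L$ factors, whose columns are linearly independent. By Theorem 1(ii), all $L(L+1)/2$ factors are $(L+1)$-identified. No larger $K$ is compatible with A3.

Conversely, it suffices to exclude a fully identified model with $K=L(L+1)/2$ and $m=L$. For $L=2$, part (i) does so. Let $L\ge3$.

By A3, a subspace of dimension $j$ contains at most $j(j+1)/2$ columns. A hyperplane thus contains at most $K-L$ columns, and a subspace of codimension two contains at most $K-(2L-1)$. It follows that all short vectors have weight exactly $L$, and that the supports of two nonproportional short vectors share at most one index.

All factors belong to $E$. By Corollary 2(b), there are $K$ pairwise nonproportional short vectors. Counting pairs of indices in their supports gives

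$$
K\binom L2\le\binom K2.
$$

With $K=L(L+1)/2$, this reads $(L-1)(L-2)\le0$, a contradiction. ∎

### Part (iii)

**Step 1: Construction.** Put $s=L-q+1$. Take factors $X_{ij}$, $1\le i\le s$, $1\le j\le q$. Observe the $s$ row sums and the first $q-1$ column sums, which makes $L$ measurements.

The $i$th row sum contains $q$ factors. Their loading columns are $e_i+e_{s+1},\dots,e_i+e_{s+q-1}$ and $e_i$, which are linearly independent. Theorem 1(ii) identifies all $q(L-q+1)$ factors.

**Step 2: The deficiency.** For $m=2$, the upper bound is part (i). Let $m\ge3$, and suppose that a matrix attaining $K^*(L,m)$ has $K>q(L-q+1)$. We shall prove that $L<2m^2$.

This matrix has rank $L$. Otherwise a redundant measurement could be replaced by a new, directly observed factor, which would increase $K$. Define

$$
n_0=L-n_1-n_2,\qquad \delta_1=qn_1-|D|,\qquad \delta_2=qn_2-|E|.
$$

These numbers are nonnegative by the proof of part (i), and

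$$
\Delta:=qL-K=qn_0+\delta_1+\delta_2<q(q-1). \tag{D2}
$$

In particular $n_0\le q-2$.

Let $\alpha$ be the number of vectors in $\mathcal B_2$ with no private index. Let $\beta$ be the number of incidences between $\mathcal B_2$ and $D$. Let $\gamma=\sum_{k\in E}\max(\deg k-2,0)$.

By (D1) there are $n_2-\alpha$ private indices. Counting the nonzero entries of $\mathcal B_2$ gives $mn_2=\beta+2|E|-(n_2-\alpha)+\gamma$, that is,

$$
2\delta_2=(m-3)n_2+\alpha+\beta+\gamma. \tag{D3}
$$

**Step 3: The rank condition bounds $n_1$.** Call a vector of $\mathcal B_1$ *isolated* if it has weight $q$ and its support meets the support of no other vector of $\mathcal B_1\cup\mathcal B_2$. Let $n_*$ be the number of isolated vectors.

For $k\in D$, let $\mu_k$ be the number of vectors of $\mathcal B_1$ whose support contains $k$. Then

$$
\delta_1=\sum_{\xi\in\mathcal B_1}\big(q-|\operatorname{supp}\xi|\big)+\sum_{k\in D}(\mu_k-1).
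$$

Since $\mu_k\le2(\mu_k-1)$ when $\mu_k\ge2$, at most $2\delta_1$ vectors of $\mathcal B_1$ have weight below $q$ or overlap another vector of $\mathcal B_1$. The others have disjoint supports, so at most $\beta$ of them overlap a vector of $\mathcal B_2$. Hence $n_1\le n_*+2\delta_1+\beta$.

After an invertible transformation of $Y$, which preserves A3, the rows of $A$ are the vectors of $\mathcal B_1\cup\mathcal B_2$ and $n_0$ further vectors. Consider the $qn_*$ columns indexed by the supports of the isolated vectors. Each is a multiple of the unit vector of its isolated row, plus a vector supported on the last $n_0$ rows.

The corresponding matrices $A_kA_k^{\mathrm T}$ lie in a space of dimension $n_*(1+n_0)+n_0(n_0+1)/2$. By A3,

$$
n_*(q-1-n_0)\le\tfrac12n_0(n_0+1).
$$

As $n_0\le q-2$, this gives $n_*\le qn_0$. Therefore

$$
n_0+n_1\le2qn_0+2\delta_1+\beta. \tag{D4}
$$

**Step 4: The case $m\ge4$.** By (D3), $n_2+\beta\le2\delta_2$. Adding $n_2$ to both sides of (D4) yields

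$$
L\le2\Delta<2q(q-1)<2m^2.
$$

**Step 5: The case $m=3$.** Here (D2)–(D4) give

$$
n_0=0,\qquad n_1\le2\delta_1+\beta,\qquad 2\delta_1+\alpha+\beta+\gamma=2\Delta\le2. \tag{D5}
$$

Form a multigraph with vertex set $\mathcal B_2$. Each index in $E$ of degree two is an edge joining the two vectors that contain it. Call a vertex *regular* if its support consists of one private index and two edges. The regular vertices induce a union of paths and cycles.

There is no path $b_1,b_2,b_3,b_4$ of four distinct regular vertices. To see this, expand a short vector in the basis, and suppose that the coefficients of $b_2$ and $b_3$ are both nonzero. The vector is then nonzero at the private indices of $b_2$ and $b_3$. It is nonzero at the private index of $b_1$ if the coefficient of $b_1$ is nonzero, and at the edge $b_1b_2$ otherwise. The same argument applies to $b_4$. Its weight is thus at least four, which is impossible.

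So at most one of these two coefficients is nonzero. Let $S$ consist of the edge $b_2b_3$ and the private indices of $b_2$ and $b_3$. On $S$, every short vector is a multiple of $b_2$ or of $b_3$. Since $|S|=3$, this contradicts Corollary 2(b).

There is no cycle of regular vertices either. By the above, it would have length two or three. Its supports meet no other basis vector, and $n_0=0$. It would therefore give a diagonal block of $A$ of size $2\times4$ or $3\times6$. That block is itself fully identified, because a counterexample for it extends to $A$ by adding independent factors. The first size violates A3, and the second violates part (ii).

The regular vertices thus form paths of at most three vertices, and each path sends two edges to irregular vertices. There are $\alpha$ irregular vertices without a private index, each with at most three edges.

Let $\alpha'$ be the number of irregular vertices with a private index. Each contains an index of $D$ or an index of degree at least three, so each has at most one edge. Since $\deg k\le3(\deg k-2)$ when $\deg k\ge3$, we have $\alpha'\le\beta+3\gamma$.

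There are at most $(3\alpha+\alpha')/2$ paths. Hence

$$
n_2\le\alpha+\alpha'+\tfrac32(3\alpha+\alpha')\le\tfrac{11}{2}\alpha+\tfrac52\beta+\tfrac{15}{2}\gamma.
$$

With (D5), we conclude that

$$
L=n_1+n_2\le\tfrac{15}{2}\,(2\delta_1+\alpha+\beta+\gamma)\le15<2m^2.
$$

This completes the proof of Theorem 4. ∎
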